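# Logarithmic regret of Online Newton Step by a reflection argument

Claude

*Autonomous unpublished manuscript*

**Abstract** In online convex optimization a player commits to one point of a convex set in each round, and only then learns the cost function of that round. Hazan, Agarwal and Kale (Mach. Learn. 69:169–192, 2007) proved that against exp-concave costs with bounded gradients, their ONLINE NEWTON STEP algorithm has regret $O(n\log T)$ after $T$ rounds in dimension $n$. The usual proofs first bound the regret by a sum of squared gradient norms, and then bound that sum by a separate argument about determinants.

In this paper we prove the same theorem, for the same algorithm and constants, without forming that sum. We attach a Gaussian density to the state of the algorithm and show that in every round its logarithm rises, at every feasible point, by at least a fixed multiple of the regret against that point. The reason is that a Gaussian is symmetric about its mean. The same lemma gives short proofs of the two follow-the-leader theorems of Hazan et al.

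**Keywords** Online learning · Regret minimization · Exp-concavity · Exponential weights

## 1 Introduction

In *online convex optimization*, a player makes a sequence of decisions and pays for each according to a convex function that she does not know in advance. Her *regret* is the amount by which her total cost exceeds that of the best fixed decision. For general convex costs with bounded gradients, regret $O(\sqrt T)$ is achievable (Zinkevich 2003). The costs of portfolio management and of bounded least squares regression are also *exp-concave*, and for such costs the main theorem of Hazan et al. (2007, Theorem 2) shows that ONLINE NEWTON STEP has logarithmic regret.

The standard proof starts from a quadratic lower bound on the costs and then has two stages (see Hazan 2019). The first tracks the distance to the best decision in a changing norm, and bounds the regret in terms of $\sum_t\nabla_t^\top\mathbf A_t^{-1}\nabla_t$. Here $\nabla_t$ is the gradient in round $t$ and $\mathbf A_t$ is the matrix kept by the algorithm. The second stage, often called the elliptical potential lemma, bounds this sum by tracking $\log\det\mathbf A_t$.

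We replace both stages by one inequality. For suitable Gaussian densities $p_t$ centered at the player's points $\mathbf x_t$, and for every feasible $\mathbf x$,

$$p_{t+1}(\mathbf x)\ \ge\ p_t(\mathbf x)\,e^{\beta(f_t(\mathbf x_t)-f_t(\mathbf x))},$$

where $f_t$ is the cost function and $\beta$ is the parameter of the algorithm. In $T$ rounds the Gaussian narrows by a factor $O(\sqrt T)$ in each direction, so its height grows only polynomially in $T$. The regret is therefore logarithmic.

### 1.1 Gaussian exponential weights

Bounding regret through the weight of the best decision is the classical way to analyze exponential weights (Vovk 1990; Littlestone and Warmuth 1994). That ONLINE NEWTON STEP is exponential weights with a Gaussian prior was observed by van Erven and Koolen (2016), and developed by Koolen (2016) and van der Hoeven et al. (2018); see also Orabona (2019). Our densities $p_t$ come from this work. Van der Hoeven et al. compare them with a second Gaussian in relative entropy. This leads back to the sum above (their Theorem 5), which must then be bounded.

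The closest precedent for our key step is the Gaussian exp-concavity lemma of van Erven and Koolen (2016, Lemma 10), which they use to analyze a related update in MetaGrad. For a centered Gaussian variable $r$ it gives $\mathbf E\,e^{r-r^2}\le1$. We need the stronger bound $\mathbf E\,e^{r-r^2/2}\le 1$. This holds for every symmetric $r$, a fact familiar from the study of self-normalized sums (de la Peña 1999).

Our contribution is to observe that this symmetry bound fits the update of ONLINE NEWTON STEP exactly, and that consecutive densities can then be compared point by point, even across the projection. We have not seen the theorem proved in this way.

## 2 Preliminaries

### 2.1 Online convex optimization

Let $\mathcal P\subset\mathbb R^n$ be non-empty, compact and convex. In round $t$ the player picks $\mathbf x_t\in\mathcal P$, after which a differentiable convex function $f_t:\mathcal P\to\mathbb R$ is announced. With $\mathbf x^*$ a minimizer of $\sum_{t=1}^Tf_t$ over $\mathcal P$, we put

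$$\mathrm{Regret}_T=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x^*)\big).$$

All our bounds hold for every sequence of costs that meets the stated assumptions.

### 2.2 Notation and definitions

We write $D>0$ for the Euclidean diameter of $\mathcal P$, $G>0$ for a bound on the norms of the gradients on $\mathcal P$, and $\nabla_t=\nabla f_t(\mathbf x_t)$. For $\alpha>0$, a function $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. Logarithms are natural.

For a positive definite matrix $\mathbf A$, let $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$. The *generalized projection* $\mathbf z=\Pi^{\mathbf A}_{\mathcal P}(\mathbf y)$ is the point of $\mathcal P$ nearest to $\mathbf y$ in this norm. For $\mathbf x\in\mathcal P$, first-order optimality of $\mathbf z$ gives $(\mathbf x-\mathbf z)^\top\mathbf A(\mathbf z-\mathbf y)\ge0$. Writing $\mathbf x-\mathbf y=(\mathbf x-\mathbf z)+(\mathbf z-\mathbf y)$, we get

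$$\|\mathbf x-\mathbf z\|_{\mathbf A}\le\|\mathbf x-\mathbf y\|_{\mathbf A}.\tag{1}$$

The Gaussian density on $\mathbb R^n$ with mean $\mathbf m$ and precision $\mathbf A$ is

$$N_{\mathbf m,\mathbf A}(\mathbf x)=c(\mathbf A)\,e^{-\|\mathbf x-\mathbf m\|_{\mathbf A}^2/2},$$

where the *height* $c(\mathbf A)$ makes the integral equal to 1. We need no formula for the height, only that for $k,\lambda>0$,

$$\mathbf A\preceq k\lambda\mathbf I_n\quad\Longrightarrow\quad c(\mathbf A)\le k^{n/2}\,c(\lambda\mathbf I_n).\tag{2}$$

Indeed, $1/c(\mathbf A)\ge\int e^{-k\lambda\|\mathbf x\|^2/2}\,d\mathbf x=k^{-n/2}/c(\lambda\mathbf I_n)$, by rescaling $\mathbf x$.

### 2.3 Summary of our results

Table 1 lists the bounds we prove. The first row is the main theorem. Its proof consists of (1), (2) and Sect. 3.1, and invokes no result from the works cited. The other rows concern FOLLOW THE LEADER (FTL) and FOLLOW THE APPROXIMATE LEADER (FTAL). They are by-products, proved in Sect. 3.2, where $a,b,K$ are defined. The smaller constants are incidental.

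**Table 1** Each regret bound is the expression shown, multiplied by the constant shown

| Algorithm | Expression | Hazan et al. | Here |
|---|---|---|---|
| ONS, $T\ge2$ | $(\frac1\alpha+GD)\,n\log T$ | 5 | 4 |
| FTL, $K\ge1$ | $\frac{b^2}{a}\,n(1+\log K)$ | 2 | 1 |
| FTAL | $(\frac1\alpha+GD)\,n(1+\log T)$ | 64 | 32 |

## 3 The algorithms

### 3.1 ONLINE NEWTON STEP

Figure 1 gives the algorithm of Hazan et al., who run it with $\beta$ equal to

$$\beta_0=\tfrac12\min\Big\{\frac1{4GD},\alpha\Big\}.$$

> **ONLINE NEWTON STEP (ONS)**, with parameter $\beta>0$.
>
> - Start from any $\mathbf x_1\in\mathcal P$ and $\mathbf A_0=\frac1{\beta^2D^2}\mathbf I_n$.
> - In round $t$, play $\mathbf x_t$ and then set
>
> $$\mathbf A_t=\mathbf A_{t-1}+\nabla_t\nabla_t^\top,\qquad \mathbf y_{t+1}=\mathbf x_t-\tfrac1\beta\mathbf A_t^{-1}\nabla_t,\qquad \mathbf x_{t+1}=\Pi_{\mathcal P}^{\mathbf A_t}(\mathbf y_{t+1}).$$

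**Fig. 1** The update analyzed in Theorem 1

**Theorem 1** *Let every $f_t$ be $\alpha$-exp-concave with gradients bounded by $G$. If $\frac1\beta\ge\frac1\alpha+GD$, then for all $T\ge1$,*

$$\mathrm{Regret}_T(\mathrm{ONS})\le\frac1{2\beta}\Big(1+n\log(1+\beta^2G^2D^2T)\Big).\tag{3}$$

*For $\beta=\beta_0$ and all $T\ge2$,*

$$\mathrm{Regret}_T(\mathrm{ONS})\le\max\Big\{\frac1\alpha,4GD\Big\}\,n\log T\le5\Big(\frac1\alpha+GD\Big)n\log T.\tag{4}$$

The condition $T\ge2$ is implicit in the original statement, since at $T=1$ the bound is zero while $\mathbf x_1$ need not be optimal.

We use two lemmas, both about the expression $r-r^2/2$. The first is the usual quadratic bound for exp-concave functions (compare Hazan et al. 2007, Lemma 3).

**Lemma 2** *Let $f$ be $\alpha$-exp-concave with gradients bounded by $G$, and let $\frac1\beta\ge\frac1\alpha+GD$. For $\mathbf m,\mathbf x\in\mathcal P$ and $r=\beta\nabla f(\mathbf m)^\top(\mathbf m-\mathbf x)$,*

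$$\beta\big(f(\mathbf m)-f(\mathbf x)\big)\le r-r^2/2.$$

*Proof* Put $z=r/\beta\le GD$. The concave function $e^{-\alpha f}$ lies below its tangent at $\mathbf m$, so $e^{-\alpha f(\mathbf x)}\le e^{-\alpha f(\mathbf m)}(1+\alpha z)$. Hence $1+\alpha z>0$ and

$$f(\mathbf m)-f(\mathbf x)\le\frac{\log(1+\alpha z)}\alpha=z-z^2\int_0^1\frac{s\,ds}{1/\alpha+sz}\le z-\frac{\beta z^2}2,$$

because the denominator in the integral lies in $(0,1/\beta]$. Multiply by $\beta$. □

The second lemma is the reflection argument.

**Lemma 3** *Let $\mathbf A\succ0$ and $\mathbf m,\mathbf v\in\mathbb R^n$. Put $\mathbf B=\mathbf A+\mathbf v\mathbf v^\top$ and $\mathbf y=\mathbf m-\mathbf B^{-1}\mathbf v$. For every $\mathbf x\in\mathbb R^n$, with $r=\mathbf v^\top(\mathbf m-\mathbf x)$,*

$$N_{\mathbf m,\mathbf A}(\mathbf x)\,e^{r-r^2/2}\le N_{\mathbf y,\mathbf B}(\mathbf x).$$

*Proof* As functions of $\mathbf x$, both sides are constant multiples of $\exp\big(r-\frac12\|\mathbf x-\mathbf m\|_{\mathbf B}^2\big)$. So it is enough to show that the left side has integral at most 1. The reflection $\mathbf x\mapsto2\mathbf m-\mathbf x$ preserves $N_{\mathbf m,\mathbf A}$ and changes the sign of $r$. Therefore

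$$\int N_{\mathbf m,\mathbf A}\;e^{r-r^2/2}\,d\mathbf x=\int N_{\mathbf m,\mathbf A}\,\cosh(r)\,e^{-r^2/2}\,d\mathbf x\le1,$$

since $\cosh r=\sum_j r^{2j}/(2j)!\le\sum_j r^{2j}/(2^jj!)=e^{r^2/2}$. □

*Proof of Theorem 1* Let $p_t=N_{\mathbf x_t,\,\beta^2\mathbf A_{t-1}}$. Fix $\mathbf x\in\mathcal P$ and put $r=\beta\nabla_t^\top(\mathbf x_t-\mathbf x)$. Lemma 2, Lemma 3 with $\mathbf v=\beta\nabla_t$, and (1) give, in this order,

$$p_t(\mathbf x)\,e^{\beta(f_t(\mathbf x_t)-f_t(\mathbf x))}\ \le\ p_t(\mathbf x)\,e^{r-r^2/2}\ \le\ N_{\mathbf y_{t+1},\,\beta^2\mathbf A_t}(\mathbf x)\ \le\ p_{t+1}(\mathbf x).\tag{5}$$

Apply this at $\mathbf x^*$ for $t=1,\dots,T$. We have $\beta^2\mathbf A_0=D^{-2}\mathbf I_n$, $\|\mathbf x^*-\mathbf x_1\|\le D$ and $\beta^2\mathbf A_T\preceq(D^{-2}+\beta^2G^2T)\mathbf I_n$. With (2), this yields

$$e^{\beta\,\mathrm{Regret}_T}\le\frac{p_{T+1}(\mathbf x^*)}{p_1(\mathbf x^*)}\le\frac{c(\beta^2\mathbf A_T)}{e^{-1/2}\,c(D^{-2}\mathbf I_n)}\le e^{1/2}\,(1+\beta^2G^2D^2T)^{n/2},$$

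which is (3).

It remains to substitute $\beta_0$. We have $\frac1{\beta_0}=2\max\{\frac1\alpha,4GD\}\ge\frac1\alpha+GD$ and $\beta_0GD\le\frac18$. For $T\ge3$ we have $e(1+T/64)\le T$, so $1+n\log(1+T/64)\le n\log T$ and (4) follows. For $T=2$ the gradient bound alone gives regret at most $2GD\le4GD\log2$. □

#### 3.1.1 Comparison with earlier proofs

The standard proof also uses Lemma 2, the projection inequality (1) and a bound on the size of $\mathbf A_T$. Beyond these, even its streamlined versions need three steps:

1. A recursion for $\|\mathbf x_t-\mathbf x^*\|^2_{\mathbf A_{t-1}}$ is summed, with the change of norm cancelled against the curvature term.
2. Each remaining term $\nabla_t^\top\mathbf A_t^{-1}\nabla_t$ is bounded by $\log(\det\mathbf A_t/\det\mathbf A_{t-1})$. This uses eigenvalues, the concavity of $\log\det$, or the matrix determinant lemma.
3. These bounds are summed in turn, and $\det\mathbf A_T$ is estimated through its eigenvalues.

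Here their work is done by one reflection, one telescoping product and the rescaling (2). No property of determinants, traces or eigenvalues is used. Compared with the exponential weights analyses of Sect. 1.1, we need no relative entropy, no comparator distribution and no projection in a space of distributions. We also evaluate no Gaussian integral.

The approaches are related. If one does evaluate the integral in Lemma 3, the lemma turns out to be equivalent to $\mathbf v^\top\mathbf B^{-1}\mathbf v\le\log(\det\mathbf B/\det\mathbf A)$, the inequality of step 2. The reflection proves it without computing either side, and in a form that already contains the Newton step.

### 3.2 FOLLOW THE APPROXIMATE LEADER

FOLLOW THE LEADER starts anywhere in $\mathcal P$ and takes $\mathbf x_{t+1}$ to be any minimizer of $F_t=\sum_{\tau\le t}f_\tau$ over $\mathcal P$. FOLLOW THE APPROXIMATE LEADER applies the same rule to the functions

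$$\tilde f_t(\mathbf x)=f_t(\mathbf x_t)+\nabla_t^\top(\mathbf x-\mathbf x_t)+\frac{\beta_0}2\big(\nabla_t^\top(\mathbf x-\mathbf x_t)\big)^2.$$

The next two results correspond to Theorems 5 and 6 of Hazan et al.

**Theorem 4** *Let $a,b,R>0$. Suppose that $f_t(\mathbf x)=g_t(\mathbf v_t^\top\mathbf x)$, where $\|\mathbf v_t\|\le R$ and $g_t$ is twice differentiable, with $|g_t'(\mathbf v_t^\top\mathbf x)|\le b$ and $g_t''(\mathbf v_t^\top\mathbf x)\ge a$ for all $\mathbf x\in\mathcal P$. Then, with $K=DRaT/b$,*

$$\mathrm{Regret}_T(\mathrm{FTL})\le\frac{b^2}{2a}\Big(1+n\log(1+K^2)\Big).$$

For $K\ge1$ this is at most $\frac{b^2}a\,n(1+\log K)$. A bound of the latter form needs some restriction on $K$, as it is negative for $K<1/e$. We first derive the consequence for exp-concave costs, by the reduction of Hazan et al.

**Theorem 5** *Let every $f_t$ be $\alpha$-exp-concave with gradients bounded by $G$. Then for all $T\ge1$,*

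$$\mathrm{Regret}_T(\mathrm{FTAL})\le32\Big(\frac1\alpha+GD\Big)n(1+\log T).$$

*Proof* By Lemma 2, $\tilde f_t\le f_t$ on $\mathcal P$, with equality at $\mathbf x_t$. So the regret on the $f_t$ is at most the regret on the $\tilde f_t$. The latter functions satisfy the assumptions of Theorem 4 with $\mathbf v_t=\nabla_t$, $R=G$, $a=\beta_0$ and $b=2\ge1+\beta_0GD$. Then $K\le T$, so the regret is at most $\frac4{\beta_0}n(1+\log T)$. Finally, $\frac1{\beta_0}\le8(\frac1\alpha+GD)$. □

*Proof of Theorem 4* We start from a standard identity (compare McMahan 2017). With $F_0=0$ we have $f_t(\mathbf x_t)=F_t(\mathbf x_t)-F_{t-1}(\mathbf x_t)$, and $\mathbf x_{T+1}$ minimizes $F_T$. Hence

$$\mathrm{Regret}_T=\sum_{t=1}^T\big(F_t(\mathbf x_t)-F_t(\mathbf x_{t+1})\big).\tag{6}$$

Put $\mathbf w_t=\frac ab\mathbf v_t$, $\lambda=\frac1{TD^2}$ and $\mathbf B_t=\lambda\mathbf I_n+\sum_{\tau\le t}\mathbf w_\tau\mathbf w_\tau^\top$. Fix $t$ and let $\mathbf d=\mathbf x_{t+1}-\mathbf x_t$. Optimality of $\mathbf x_t$ gives $\nabla F_{t-1}(\mathbf x_t)^\top\mathbf d\ge0$, so $\nabla F_t(\mathbf x_t)^\top\mathbf d\ge-b|\mathbf v_t^\top\mathbf d|$. By Taylor's theorem and $\lambda\|\mathbf d\|^2\le1/T$,

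$$\frac a{b^2}\big(F_t(\mathbf x_t)-F_t(\mathbf x_{t+1})\big)\le|\mathbf w_t^\top\mathbf d|-\frac12\sum_{\tau\le t}(\mathbf w_\tau^\top\mathbf d)^2\le|\mathbf w_t^\top\mathbf d|-\frac12\|\mathbf d\|_{\mathbf B_t}^2+\frac1{2T}.\tag{7}$$

Now apply Lemma 3 with $\mathbf A=\mathbf B_{t-1}$, $\mathbf v=\mathbf w_t$, $\mathbf m=\mathbf 0$ and $\mathbf x=\pm\mathbf d$, choosing the sign so that $r\ge0$. The right side of the lemma is at most $c(\mathbf B_t)$, so

$$|\mathbf w_t^\top\mathbf d|-\frac12\|\mathbf d\|_{\mathbf B_t}^2\le\log\frac{c(\mathbf B_t)}{c(\mathbf B_{t-1})}.\tag{8}$$

Since $\mathbf B_T\preceq(1+K^2)\lambda\mathbf I_n$, combining (6)–(8) with (2) gives

$$\frac a{b^2}\,\mathrm{Regret}_T\le\frac12+\log\frac{c(\mathbf B_T)}{c(\lambda\mathbf I_n)}\le\frac12+\frac n2\log(1+K^2).\qquad\square$$

## 4 Conclusions

We have derived the logarithmic regret of ONLINE NEWTON STEP from the three inequalities in (5). The first expresses the exp-concavity of the cost, the second the symmetry of a Gaussian, and the third the convexity of the feasible set. The dimension enters only once, when the height of the last Gaussian is bounded by rescaling. The same symmetry accounts for the logarithmic regret of the two follow-the-leader algorithms.
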